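# A Short Proof of Coverage for Debiased Conformal Prediction Under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for counterfactual outcomes must often be issued in a population where some confounders go unrecorded. Barnatchez, Josey, Nethery and Parmigiani (2026) calibrate such intervals with a debiased estimating equation. Their main theorem bounds the coverage error by $n^{-1/2}$ plus products of nuisance estimation errors. Results of this kind are usually proved by expanding around the true influence curve and bounding an empirical process. We give a two-step proof that does neither. One algebraic identity delivers both identification and the product remainder. Chebyshev's inequality then controls the data-dependent threshold, because the events on which calibration fails are nested. The resulting bound is two-sided, holds in finite samples, and needs fewer overlap conditions. We also show which fitted functions the remainder must refer to, and quantify the effect of the initial threshold.

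## 1. Introduction

A model that guides treatment decisions is often trained on richer records than are available when the decisions are made. If the missing variables confound treatment and outcome, the problem is one of *runtime confounding* (Coston et al., 2020). Barnatchez et al. (2026) developed a conformal procedure for this setting. Their Theorem 4 states that its coverage in the target population is $1-\alpha+O_{\mathbb P}(n^{-1/2}+R_n)$, where $R_n$ is a sum of two products of nuisance errors.

Their proof first uses an identification formula to express coverage through the influence curve at the true nuisance functions. It splits the result into three terms, and brings the bias into product form by introducing and then eliminating an auxiliary regression. An empirical process evaluated at the estimated threshold remains, and is bounded by appeal to sample splitting. Splitting fixes the nuisance functions, but the threshold still depends on the calibration data, so this step needs a further argument. The usual one is a bound that is uniform over thresholds.

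**Contributions.** We prove the theorem without a separate identification result, an expansion around the true influence curve, an auxiliary regression, or a uniform bound. The entire proof is Appendix A.1. It uses conditional expectation and the inequalities of Cauchy–Schwarz and Chebyshev.

As in the original proof, our remainder measures the errors of the functions inserted in the estimating equation. The original notation also admits a second reading, in which the remainder measures regressions at thresholds where the algorithm never fits them. The statement is false under that reading, and we prove a version with a sharp correction term. We also cover the variant that refits at every threshold. These complements are in Section 4.3 and are not used in the main proof.

**Related work.** The bias calculation of Barnatchez et al. (2026) follows Zeng et al. (2025). Product remainders for conformal coverage were obtained by Yang et al. (2024) and Liu et al. (2024), and recently for censored histories by Mao (2026), using uniform control over thresholds. Fitting the regressions at a single preliminary threshold is due to Kallus et al. (2024). Their general theory uses smoothness and entropy conditions, and accounts for the error of the preliminary estimate.

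Both of our steps adapt known ideas. Writing an augmented estimating function as a full-data term plus products of residuals is a classical way to verify double robustness (Lunceford and Davidian, 2004; Tsiatis, 2006). Bolouri (2026, Proposition 2) gives a closely related two-stage bias formula for missing confounders. Locating the root of a monotone equation through its values at fixed points goes back at least to Huber (1964); see also van der Vaart (1998, Lemma 5.10). Bates et al. (2021) use monotonicity to calibrate prediction sets from pointwise bounds. Closest to our second step, Ai and Ren (2024) obtain a lower coverage bound for a doubly robust estimator that they first make monotone. The equation of Barnatchez et al. is already monotone, so these ideas give the two-sided theorem with no change to the algorithm and no continuity condition on the scores.

## 2. Problem Setting and Background

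We observe $n$ independent and identically distributed units. Each has covariates $V$ and an indicator $S$, equal to $1$ in the source population and $0$ in the target population. Source units also have recorded covariates $U$, a categorical treatment $A$ and an outcome $Y$. Write $X=(V,U)$. Fix a treatment level $a$ with potential outcome $Y(a)$, and put

$$
T=\mathbb I(A=a),\qquad g(X)=\mathbb P(A=a\mid X,S=1),\qquad \kappa(V)=\mathbb P(S=1\mid V),\qquad p=\mathbb P(S=0).
$$

Any term carrying a factor $S$ is zero for target units.

**Objective:** We want a set $\hat C(V)$ that contains $Y(a)$ for a new target unit with probability close to a given level $1-\alpha\in(0,1)$.

### 2.1 Assumptions

We use the five assumptions of Barnatchez et al. (2026).

- **A1 (Positivity).** $0<g(X)<1$ almost surely in the source population.
- **A2 (Consistency).** $Y=Y(A)$.
- **A3 (Unconfoundedness).** $Y(a)\perp\!\!\!\perp A\mid X,S=1$.
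- **A4 (Source exchangeability).** $Y(a)\perp\!\!\!\perp S\mid V$.
- **A5 (Source positivity).** $0<\kappa(V)<1$ almost surely.

## 3. Conformal Prediction

A real-valued score $R(y,v)$ and a threshold $r$ determine the set $\{y:R(y,V)\le r\}$. Its target coverage is

$$
F(r)=\mathbb P\{R(Y(a),V)\le r\mid S=0\}.
$$

Probabilities and expectations involving a generic unit hold all fitted objects fixed. Thus $F(\hat r)$ is the coverage, given the data, of the set with estimated threshold $\hat r$. Calibration uses two regressions,

$$
q_r(X)=\mathbb P\{R(Y,V)\le r\mid X,A=a,S=1\},\qquad m_r(V)=\mathbb E[q_r(X)\mid V,S=1].
$$

## 4. Methods

### 4.1 Debiased Machine Learning Estimation

Let $\hat g,\hat\kappa,\hat q_r,\hat m_r$ be fitted probabilities, with values in $[0,1]$. Here $\hat q_r$ and $\hat m_r$ denote the fits used when the candidate threshold is $r$. With $u=S(1-\hat\kappa)/\hat\kappa$, the estimating function of Barnatchez et al. is

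$$
\hat\chi(r)=(1-S)\{\hat m_r-(1-\alpha)\}+u(\hat q_r-\hat m_r)+\frac{uT}{\hat g}\big[\mathbb I\{R(Y,V)\le r\}-\hat q_r\big]. \tag{1}
$$

> **Algorithm 1** (Barnatchez et al., 2026).
>
> 1. Divide the sample at random into a training fold and a calibration fold of size $N\asymp n$.
> 2. From the training fold obtain $R$, $\hat g$, $\hat\kappa$, an initial threshold $r_0$, and estimates $\hat q,\hat m$ of $q_{r_0},m_{r_0}$. Use $\hat q_r=\hat q$ and $\hat m_r=\hat m$ for every $r$.
> 3. Solve $\Psi_N(\hat r)=0$, where $\Psi_N(r)$ is the calibration average of $\hat\chi(r)$.
> 4. Return $\hat C(V)=\{y:R(y,V)\le\hat r\}$.

The original algorithm also subdivides the training fold, which plays no role below.

Since $\Psi_N$ is a step function, it may have no exact zero. We therefore fix a tolerance $0\le\tau=O(n^{-1/2})$ and call $\hat r$ a *solution* if $|\Psi_N(\hat r)|\le\tau$. The original formulation is the case $\tau=0$. If the scores have no ties, a point where $\Psi_N$ changes sign is a solution with $\tau=\varepsilon^{-2}/N$, for $\varepsilon$ as in Theorem 1.

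### 4.2 Coverage Properties

Define

$$
\rho(r)=\|\hat q_r-q_r\|\,\|\hat g-g\|+\|\hat m_r-m_r\|\,\|\hat\kappa-\kappa\|,\qquad R_n=\sup_r\rho(r).
$$

We take $\|f\|^2=\mathbb E[Sf(X)^2]$ in the first product and $\|f\|^2=\mathbb E[f(V)^2]$ in the second. Using the full $L^2(\mathbb P)$ norm throughout would only enlarge the bounds.

**Theorem 1.** *Assume A1–A5, and let $\hat\kappa,\hat g\ge\varepsilon$ for some $\varepsilon>0$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every solution $\hat r$ in Algorithm 1 satisfies*

$$
p\,|F(\hat r)-(1-\alpha)|\le\tau+\frac1{\varepsilon^2}\left\{\sqrt{\frac{2}{N\delta}}+\rho(\hat r)\right\}. \tag{2}
$$

*In particular,*

$$
\mathbb P\{Y(a)\in\hat C(V)\mid S=0\}=1-\alpha+O_{\mathbb P}(n^{-1/2}+R_n). \tag{3}
$$

Display (3) is Theorem 4 of Barnatchez et al. (2026). That theorem also bounds $\hat\kappa$ and $\hat g$ away from one, and $\mathbb P(S=1\mid X)$ away from zero and one. We do not need these conditions. When they hold, the source, target and pooled $L^2$ norms are equivalent, so (3) holds for any of them.

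### 4.3 Interpreting the Remainder

The fits in Algorithm 1 do not vary with $r$, so they cannot approximate $q_r$ and $m_r$ at every threshold. The supremum in $R_n$ is therefore wasteful. Bound (2) avoids it, and under overlap one can also replace $\hat r$ by the true quantile.

**Corollary 2.** *In the setting of Theorem 1, suppose that $F(r^*)=1-\alpha$ and that $1-\hat\kappa$, $\kappa$ and $g$ are at least $\varepsilon$. Then*

$$
F(\hat r)=1-\alpha+O_{\mathbb P}\{n^{-1/2}+\rho(r^*)\}.
$$

*Moreover, $\rho(r^*)\le\rho(r_0)+L_n$, where*

$$
L_n=\|q_{r_0}-q_{r^*}\|\,\|\hat g-g\|+\|m_{r_0}-m_{r^*}\|\,\|\hat\kappa-\kappa\|.
$$

The existence of $r^*$ and the bounds on $\hat\kappa$ and $\kappa$ are part of the original setting. The bound on $g$ is automatic if $\hat g\ge\varepsilon$ is consistent, since $\|\hat g-g\|\ge\|(\varepsilon-g)_+\|$.

For the second reading of the original statement, let $\tilde R_n$ be the remainder formed from the regressions that the learner *would* return if it were run at each $r$. Since $\rho(r_0)\le\tilde R_n$, Corollary 2 bounds the coverage error by

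$$
O_{\mathbb P}(n^{-1/2}+\tilde R_n+L_n).
$$

So (3) holds with $\tilde R_n$ whenever $L_n=O_{\mathbb P}(n^{-1/2}+\tilde R_n)$. This is the case, for example, if $q_r$ and $m_r$ are Lipschitz in $r$ in these norms and $r_0,\hat g,\hat\kappa$ all converge at rate $n^{-1/4}$. In general $L_n$ cannot be dropped, even when $r_0$ is $n^{-1/4}$-consistent (Appendix B, Example 1).

Barnatchez et al. also describe a variant that refits the regressions at every threshold. For it, the two readings coincide.

**Proposition 3.** *Under the assumptions of Theorem 1, let the training-fold fits $\hat q_r(x)$ and $\hat m_r(v)$ vary with $r$, and suppose they are nondecreasing and right-continuous in $r$. Then (3) holds for every solution $\hat r$.*

Monotone fitted distribution functions are also assumed by Yang et al. (2024) and Ai and Ren (2024). Some restriction on the dependence on $r$ is necessary (Appendix B, Example 2).

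## 5. Discussion

The coverage guarantee rests on two properties of (1). It differs from the centered target coverage indicator by two products of conditionally independent residuals, one for each independence assumption. It is also nondecreasing in the threshold, because the regressions are fitted only once. That choice was made to save computation, and it also removes the need for empirical process theory.

Any pointwise concentration inequality can be used in the proof. For instance, Hoeffding's inequality replaces $\sqrt{2/(N\delta)}$ in (2) by $\sqrt{2\log(2/\delta)/N}$. The argument does require an independent calibration fold, and says nothing about procedures that fit and calibrate on the same observations.

## Appendix A. Proofs

Throughout, condition on the training fold and write

$$
Z_r=\mathbb I\{R(Y(a),V)\le r\},\qquad \Psi(r)=\mathbb E[\hat\chi(r)].
$$

### A.1 Proof of Theorem 1

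**Step 1: $\Psi$ measures the coverage error.** By A1–A3, $q_r=\mathbb E[Z_r\mid X,S=1]$. Hence $m_r=\mathbb E[Z_r\mid V,S=1]=\mathbb E[Z_r\mid V]$ by A4–A5. By A2, the indicator in (1) may be replaced by $Z_r$. Since $u-(1-S)=S/\hat\kappa-1$, regrouping (1) gives

$$
\hat\chi(r)=(1-S)\{Z_r-(1-\alpha)\}+\frac{(S-\hat\kappa)(Z_r-\hat m_r)}{\hat\kappa}+\frac{u\,(T-\hat g)(Z_r-\hat q_r)}{\hat g}.
$$

Now $S$ and $Z_r$ are independent given $V$ (A4), and $T$ and $Z_r$ are independent given $X$ and $S=1$ (A3). Taking expectations,

$$
\Psi(r)=p\{F(r)-(1-\alpha)\}+\mathbb E\,\frac{(\kappa-\hat\kappa)(m_r-\hat m_r)}{\hat\kappa}+\mathbb E\,\frac{u\,(g-\hat g)(q_r-\hat q_r)}{\hat g}.
$$

As $1/\hat\kappa\le\varepsilon^{-2}$ and $u/\hat g\le\varepsilon^{-2}S$, Cauchy–Schwarz yields

$$
\big|\Psi(r)-p\{F(r)-(1-\alpha)\}\big|\le\varepsilon^{-2}\rho(r)\qquad\text{for every }r. \tag{4}
$$

**Step 2: $\Psi$ is small at every solution.** By (1), $|\hat\chi(r)|\le\max\{1,(\varepsilon^{-1}-1)(1+\varepsilon^{-1})\}\le\varepsilon^{-2}$. Put

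$$
t=\varepsilon^{-2}\sqrt{2/(N\delta)},\qquad B=\{r:\Psi(r)>\tau+t\}.
$$

For each $r\in B$, Chebyshev's inequality bounds the probability of $E_r=\{\Psi_N(r)\le\tau\}$ by $\varepsilon^{-4}/(Nt^2)=\delta/2$.

In Algorithm 1, only the indicator in (1) depends on $r$, and its coefficient is nonnegative. So $\Psi_N$ is nondecreasing, and $E_r$ grows as $r$ decreases. If $B$ is nonempty, take $r_k\in B$ decreasing to $\inf B$, using a constant sequence if the infimum is attained. Then $\bigcup_{r\in B}E_r$ is the increasing union of the $E_{r_k}$, so it too has probability at most $\delta/2$. Outside this event no solution lies in $B$.

The same argument applies to $\{r:\Psi(r)<-\tau-t\}$ and the events $\{\Psi_N(r)\ge-\tau\}$, which grow as $r$ increases. Thus, with probability at least $1-\delta$,

$$
|\Psi(\hat r)|\le\tau+t\qquad\text{for every solution }\hat r. \tag{5}
$$

Combining (4) and (5) gives (2). This holds for every training fold, hence unconditionally. Finally, (3) follows from $\rho(\hat r)\le R_n$, $p>0$ and $N\asymp n$. ∎

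### A.2 Proof of Corollary 2

For fixed $r$, the difference $Z_r-Z_{r^*}$ has constant sign. Let $D$ be its absolute value. Using $u/\hat g\ge\varepsilon S$, then A3, then A4,

$$
\begin{aligned}
|\Psi(r)-\Psi(r^*)|=\mathbb E[uTD/\hat g]
&\ge\varepsilon\,\mathbb E[STD]=\varepsilon\,\mathbb E[SgD]\\
&\ge\varepsilon^2\,\mathbb E[SD]=\varepsilon^2\,\mathbb E[\kappa D]\\
&\ge\varepsilon^3\,\mathbb E[(1-S)D]=\varepsilon^3p\,|F(r)-(1-\alpha)|.
\end{aligned}
$$

Take $r=\hat r$. We have $\Psi(\hat r)=O_{\mathbb P}(n^{-1/2})$ by (5) and $|\Psi(r^*)|\le\varepsilon^{-2}\rho(r^*)$ by (4), which proves the first claim. The second is the triangle inequality. ∎

### A.3 Proof of Proposition 3

Step 1 of Appendix A.1 allows the fits to vary with $r$. It therefore suffices to show that $\sup_r|\Psi_N(r)-\Psi(r)|=O_{\mathbb P}(N^{-1/2})$. Bounds of this kind are standard; compare Yang et al. (2024) and Mao (2026).

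For this variant alone we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function $G_N$ of $N$ independent draws from any distribution function $G$ satisfies $\mathbb P(\sup_r|G_N(r)-G(r)|>x)\le2e^{-2Nx^2}$ for all $x>0$.

With $w=uT/\hat g$, write

$$
\hat\chi(r)=\big[(1-S)\hat m_r+u\hat q_r+wZ_r\big]-\big[(1-S)(1-\alpha)+u\hat m_r+w\hat q_r\big].
$$

Fix one of the two brackets, and let $f_i(r)$ be $\varepsilon^2$ times its value at calibration unit $i$. Each $f_i$ is nondecreasing, right-continuous and $[0,1]$-valued. Draw independent uniform variables $W_i$ on $(0,1)$, independently of the data, and set $\xi_i=\inf\{r:f_i(r)\ge W_i\}\in[-\infty,\infty]$. The $\xi_i$ are independent and identically distributed, and $f_i(r)=\mathbb P(\xi_i\le r\mid\text{data})$.

Let $G_N$ and $G$ be their empirical and true distribution functions. The cited inequality applies despite possible infinite values, as one sees by passing to $\arctan\xi_i$. By Jensen's inequality,

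$$
\mathbb E\sup_r\Big|\frac1N\sum_i f_i(r)-\mathbb Ef_1(r)\Big|\le\mathbb E\sup_r|G_N(r)-G(r)|\le\int_0^\infty2e^{-2Nx^2}\,dx=\sqrt{\frac{\pi}{2N}}.
$$

Add the bounds for the two brackets and apply Markov's inequality. ∎

## Appendix B. Examples for Section 4.3

Let $S$ and $A$ be fair coins and let $V$ and $Y(1)$ be uniform on $[0,1]$, all independent. Take $U$ constant, $a=1$, $R(y,v)=y$ and $\alpha=1/2$. Then $g=\kappa=1/2$, and $F(r)=q_r=m_r=r$ for $r\in[0,1]$. Both examples satisfy A1–A5 and all the overlap conditions of the original theorem.

**Example 1 (the term $L_n$ is needed).** Suppose the learner returns the true regressions at any threshold, so that $\tilde R_n=0$. For $0<h\le1$ and $0<\ell\le1/4$, run Algorithm 1 with

$$
\hat\kappa=\frac12,\qquad \hat g=\frac1{2(1+h)},\qquad r_0=\frac12+\ell,\qquad \tau=\frac4N.
$$

Then $\hat q=\hat m=r_0$, and (1) gives

$$
\Psi(r)=\tfrac12\{\ell+(1+h)(r-r_0)\},\qquad 0\le r\le1.
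$$

Here $\Psi(0)\le-1/4$ and $\Psi(1)\ge1/4$, and the jumps of $\Psi_N$ are almost surely at most $4/N$. So with probability tending to one, solutions exist and all lie in $(0,1)$. By (5),

$$
F(\hat r)-\frac12=\frac{\ell h}{1+h}+O_{\mathbb P}(n^{-1/2})=4L_n+O_{\mathbb P}(n^{-1/2}).
$$

Take $\ell=n^{-1/4}$ and $h=n^{-1/8}$. Every nuisance estimate is consistent and $r_0$ is $n^{-1/4}$-consistent. Yet the coverage error has order $n^{-3/8}$, which is not $O_{\mathbb P}(n^{-1/2}+\tilde R_n)$.

**Example 2 (sample splitting alone does not control refitted regressions).** Take $\hat g=g$, $\hat\kappa=\kappa$ and $\hat q_r=q_r$, so that $R_n=0$. Let $r\mapsto D_r$ map $(1,2)$ onto the finite subsets of $[0,1]$. Put $\hat m_r(v)=1/2$ when $r\in(1,2)$ and $v\in D_r$, and $\hat m_r(v)=m_r(v)$ otherwise. None of these functions depends on the data.

Choose $\hat r\in(1,2)$ so that $D_{\hat r}$ consists of the $V$-values of the target calibration units. Almost surely no source unit has one of these values, so every summand of $\Psi_N(\hat r)$ vanishes. Thus $\hat r$ is an exact solution, but its coverage is $1$ rather than $1/2$.
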